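\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{pn}}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\bell}{\operatorname{bell}}
\newcommand{\RMSE}{\operatorname{RMSE}}
\newcommand{\hW}{\widehat{W}}

\title{A Short Proof of the Convergence of Invariant Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant Graph Networks (IGN) process a graph through permutation equivariant maps between tensors. The first part of Cai's thesis, joint with Wang, studies their limit on graphs sampled from a graphon. Its main theorem concerns a subclass called IGN-small, applied to estimated edge probabilities. We prove this theorem with one use of Jensen's inequality, one variance computation and an induction over layers. The proof covers every IGN of every order and every measurable graphon, and bounds the sampling error by $O(n^{-1/2})$. The printed theorem omits a hypothesis on the diagonal of the estimated matrix, which its proof uses. We show that the statement is false without it and determine exactly when the printed conclusion holds. Lastly, we show that under the printed assumptions the diagonal can always be re-estimated so that every IGN converges.
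\end{abstract}

\section{Introduction}

An Invariant Graph Network (IGN) \cite{maron} has a fixed set of parameters but accepts graphs of any size. If larger and larger graphs are sampled from one graphon, does its output approach that of a limiting network? For spectral GNNs this was answered in \cite{ruiz,kbv}. For IGNs it is the subject of Chapter 2 of Cai's thesis \cite{thesis}, based on \cite{caiwang}.

That chapter proves three positive results on stability and convergence. Linear layers are stable in a \emph{partition-norm}; IGNs converge in the \emph{edge weight continuous model}; and the subclass \emph{IGN-small} converges in the \emph{edge probability discrete model}, once edge probabilities have been estimated. We take the last of these \cite[Section 2.5.3]{thesis} as the main theorem, and we reprove all three. The other two parts of the thesis, on graph transformers and on coarsening, are independent and are not treated here.

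The original proof splits each linear operator into four steps and follows the partition-norm through them, using the lattice of partitions. It then connects the discrete and continuous networks through two different step graphons. This takes five further lemmas, which rely on Lipschitz regularity, the largest spacing of a uniform sample and the Glivenko--Cantelli theorem. It also needs the network to commute exactly with sampling on a grid, and this requirement is the definition of IGN-small. Later work \cite{hj,lmdv} obtains such an exact compatibility by restricting or changing the layers.

\textbf{Contributions.} We write each basis operator as an integral over a probability space, and make two observations.
\begin{itemize}
\item At a random point, the integral is a conditional expectation. Stability is then Jensen's inequality (Theorem \ref{thm:stable}).
\item On a sampled tensor, the discrete operator is a Monte Carlo estimate of the continuous one. The two differ by $O(n^{-1/2})$, by a variance computation (Lemma \ref{lem:sample}).
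\end{itemize}
The main theorem (Theorem \ref{thm:main}) follows by induction over layers. Its whole proof, in Sections \ref{pf:stable} and \ref{pf:main}, takes about a page and uses no step graphons, no regularity of the graphon and no earlier result on IGNs. It also removes the restriction to IGN-small, which answers the question left open in \cite[Section 2.6]{thesis}.

One correction to the printed statement is unavoidable. It asks only that the estimated matrix be accurate in Frobenius norm, while its proof needs the diagonal to be accurate too. Without this the statement is false (Proposition \ref{prop:neg}). We prove it with the missing hypothesis, and we also prove every instance of it that is true without that hypothesis (Corollary \ref{cor:iff}). Proposition \ref{prop:repair} shows how to secure the hypothesis from the data.

\section{Preliminaries}

\subsection{Notations}

Throughout, $(\Omega,\mu)$ is either $[0,1]$ with Lebesgue measure (the \emph{continuous} case) or $[n]=\{1,\dots,n\}$ with the uniform probability measure (the \emph{discrete} case).

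\textbf{Tensor.} A $k$-tensor with $d$ channels is a bounded Borel function $F:\Omega^k\to\R^d$. It is defined at every point, so its values on diagonals are meaningful. With $|\cdot|$ the Euclidean norm, put $\|F\|_\infty=\sup|F|$ and $\|F\|_2^2=\int|F|^2\,d\mu^k$. In particular, for an $n\times n$ matrix, $\|\cdot\|_2$ is the Frobenius norm divided by $n$.

\textbf{Graphon.} A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$, and a signal $X$ is a $1$-tensor. Together they form the $2$-tensor
\[
[W,\Diag X](u,v)=\big(W(u,v),\ \mathrm{I}_{u=v}X(u)\big).
\]
The same notation is used for a matrix and a signal on $[n]$.

\textbf{Partition.} $\Gamma_k$ is the set of partitions of $[k]$, and $\bell(k)=|\Gamma_k|$. For $\beta\in\Gamma_k$, let $\chi_\beta(y)$ be $1$ if the tuple $y\in\Omega^k$ is constant on each block of $\beta$, and $0$ otherwise.

\textbf{Substitution.} For a sequence $x$ and a tuple of labels $a=(a_1,\dots,a_k)$, possibly with repeats, we write $x_a=(x_{a_1},\dots,x_{a_k})$.

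\subsection{Invariant Graph Network}

The basis operators from $\ell$-tensors to $m$-tensors are indexed by $\gamma\in\Gamma_{\ell+m}$ \cite{maron}. The first $\ell$ positions are input axes and the last $m$ are output axes. Let $\beta\in\Gamma_m$ be the partition that $\gamma$ induces on the output axes. Suppose that $r$ blocks of $\gamma$ contain no output axis, and number these blocks $m+1,\dots,m+r$. For an input axis $p$, let $a_p=q$ if $\ell+q$ is the first output axis in the block of $p$. If there is no such axis, let $a_p$ be the number of that block. Then
\begin{equation}\label{eq:T}
T_\gamma F(y)=\chi_\beta(y)\int_{\Omega^r}F\big((y,z)_a\big)\,d\mu^r(z),\qquad y\in\Omega^m .
\end{equation}
For example, $\gamma=\{\{1,2\},\{3,6\},\{4\},\{5\}\}$ with $\ell=m=3$ gives $T_\gamma F(y)=\int F(z,z,y_3)\,d\mu(z)$.

These are exactly the normalized operators of \cite[Section 2.3]{thesis}. Substitution performs the selection, alignment and replication described there, the integral is the averaging, and $\chi_\beta$ sets the remaining entries to zero. On $[n]$, formula \eqref{eq:T} reads $T_\gamma F(y)=n^{-r}\sum_{x\in[n]^\ell}\chi_\gamma(x,y)F(x)$.

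\begin{definition}[IGN]
A linear equivariant layer is a map
\[
LF=\sum_{\gamma\in\Gamma_{\ell+m}}C_\gamma\,T_\gamma F+\sum_{\beta\in\Gamma_m}B_\beta\,\chi_\beta ,
\]
with matrices $C_\gamma$ that mix channels and bias vectors $B_\beta$. An IGN is a composition
\[
\Phi=\sigma_\tau\circ L_\tau\circ\dots\circ\sigma_1\circ L_1 ,
\]
where each activation $\sigma_t$ acts entrywise and may be the identity. The same parameters define $\Phi_c$ on $[0,1]$ and $\Phi_d$ on $[n]$.
\end{definition}

The intermediate and output orders are arbitrary, and output order $0$ is the invariant case. We write $K_t=\sum_\gamma\|C_\gamma\|_{\mathrm{op}}$ for layer $t$, and $K=K_1\cdots K_\tau$. The thesis makes four assumptions.

\begin{assumption} $|W(u,v)-W(u',v')|\le A_1(|u-u'|+|v-v'|)$. \end{assumption}
\begin{assumption} All parameters of the network are at most $A_2$ in absolute value. \end{assumption}
\begin{assumption} $X$ is $A_3$-Lipschitz. \end{assumption}
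\begin{assumption} Each activation is $1$-Lipschitz and fixes $0$. \end{assumption}

We assume AS2 and AS4 from now on. The main theorem needs neither AS1 nor AS3.

\section{Stability of Linear Layers}

\begin{definition}[Partition-norm]
Let $V_1,V_2,\dots$ be independent with law $\mu$. For a $k$-tensor $F$, set
\[
\pn{F}=\max_{b\in\N^k}\big(\E|F(V_b)|^2\big)^{1/2}.
\]
\end{definition}

The law of $V_b$ depends only on which labels in $b$ coincide. The maximum therefore runs over $\bell(k)$ quantities, namely the $L_2$ norms of $F$ on its diagonal slices. The partition-norm of \cite{thesis} is the vector of these quantities, so a bound by $\epsilon\mathbf 1$ there is a bound by $\epsilon$ here. (We combine channels by the Euclidean norm instead of a sum, which changes only constants.) Distinct labels give $\|F\|_2\le\pn F$. For a matrix $M$,
\begin{equation}\label{eq:matrix}
\pn{M}^2=\max\Big(\frac1{n^2}\sum_{i,j}M_{ij}^2,\ \frac1n\sum_iM_{ii}^2\Big).
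\end{equation}

\begin{theorem}[Stability]\label{thm:stable}
In both the discrete and the continuous case, $\pn{T_\gamma F}\le\pn F$ for every $\gamma$. Consequently $\pn{L_tF-L_tG}\le K_t\pn{F-G}$ and $\pn{\Phi F-\Phi G}\le K\pn{F-G}$.
\end{theorem}

See Section \ref{pf:stable} for the proof.

\section{Convergence in the Edge Weight Continuous Model}

In this model \cite{ruiz} both networks are continuous. Take points $u_1<\dots<u_n$, either $u_i=(i-1)/n$ or the first $n$ terms of an i.i.d.\ uniform sequence, sorted. For $u\in(u_i,u_{i+1}]$ put $\pi_n(u)=u_i$, and define
\[
W_n(u,v)=W(\pi_n(u),\pi_n(v)),\qquad X_n(u)=X(\pi_n(u)).
\]
When an argument lies outside $(u_1,u_n]$, any uniformly bounded convention may be used.

\begin{theorem}[Edge weight continuous model]\label{thm:EW}
If $W$ and $X$ are continuous, in particular under AS1 and AS3, then
\[
\big\|\Phi_c([W,\Diag X])-\Phi_c([W_n,\Diag X_n])\big\|_2\to0 .
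\]
For random points the convergence is almost sure, and hence holds in probability.
\end{theorem}

The proof is in Section \ref{pf:EW}. This theorem is not needed for the next section.

\section{Convergence in the Edge Probability Discrete Model}

\subsection{Setup}

In this model \cite{kbv}, let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. The \emph{sampling operator} $S$ turns a tensor on $[0,1]$ into a tensor on $[n]$:
\[
SF(i)=F(U_i),\qquad i\in[n]^k .
\]
Edges are drawn with the probabilities $P=SW$, and from the resulting graph one computes an estimate $\hW$ of $P$. We allow $\hW$ to be any random $n\times n$ matrix. Write
\[
F_0=[W,\Diag X],\qquad \Psi(M)=\Phi_d([M,\Diag SX]).
\]
The error of interest is
\[
\RMSE(\hW)=\|\Psi(\hW)-S\Phi_c(F_0)\|_2 .
\]
The thesis lists the nodes in increasing order of $U_i$. This makes no difference, since $\Phi_d$ is equivariant and our norms are invariant under relabeling. Consider two conditions:
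\begin{align}
\frac1{n^2}\sum_{i,j}(\hW_{ij}-P_{ij})^2&\to0\quad\text{in probability},\tag{F}\\
\frac1n\sum_i(\hW_{ii}-P_{ii})^2&\to0\quad\text{in probability}.\tag{D}
\end{align}

A network is in \emph{IGN-small} if it commutes with evaluation on the regular $n$-point grid whenever $W$ and $X$ are constant on the grid cells. The theorem in \cite[Section 2.5.3]{thesis} asserts that AS1--AS4 and (F) imply $\RMSE(\hW)\to0$ in probability for such networks.

\subsection{Negative Result}

The proof in \cite{thesis} identifies $\pn{\hW-P}$ with $\|\hW-P\|_2$, dropping the second entry of \eqref{eq:matrix}. It thus uses (D) without stating it. No proof can avoid this.

\begin{proposition}\label{prop:neg}
There is a network in IGN-small for which AS1--AS4 and \textup{(F)} hold, but $\RMSE(\hW)=1/2$ for every $n$.
\end{proposition}

\begin{proof}
Let $W\equiv1/2$ and $X\equiv0$. Let $\hW$ be $1/2$ off the diagonal and $0$ on it, so that $\|\hW-P\|_2=1/(2\sqrt n)$. Let $\Phi$ be the basis operator $\Phi F(u,v)=F(u,u)$, applied to the first channel. It commutes with evaluation at any points, so it lies in IGN-small. But $\Phi_c(F_0)\equiv1/2$ and $\Psi(\hW)\equiv0$.
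\end{proof}

\subsection{Convergence of General IGN}

The $U_i$ are almost surely distinct, so $SF_0=[P,\Diag SX]$ and $\Psi(P)=\Phi_d(SF_0)$. The error therefore has two sources:
\begin{equation}\label{eq:split}
\RMSE(\hW)\le
\underbrace{\pn{\Psi(\hW)-\Psi(P)}}_{\text{estimation error}}
+\underbrace{\pn{\Phi_d(SF_0)-S\Phi_c(F_0)}}_{\text{sampling error }R_n}.
\end{equation}
Stability controls the first. For the second, it suffices that each basis operator commute with $S$ approximately.

\begin{lemma}[Sampling]\label{lem:sample}
Let $F$ be a deterministic $\ell$-tensor on $[0,1]$, and let $\gamma,m,r$ be as in \eqref{eq:T}. Then
\[
\E\,\pn{T_\gamma SF-ST_\gamma F}^2\le\frac{4\bell(m)\,r(m+2r)}{n}\,\|F\|_\infty^2 .
\]
\end{lemma}

\begin{theorem}[Edge probability discrete model]\label{thm:main}
For every graphon $W$, every bounded signal $X$, every IGN and every estimate $\hW$, almost surely
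\[
\RMSE(\hW)\le K\,\pn{\hW-P}+R_n,\qquad\text{where}\quad \E R_n\le\frac{C}{\sqrt n}.
\]
The constants $K$ and $C$ depend only on the architecture, $A_2$ and $\|X\|_\infty$. In particular, \textup{(F)} and \textup{(D)} imply that $\RMSE(\hW)\to0$ in probability.
\end{theorem}

Both proofs are in Section \ref{pf:main}. The order $n^{-1/2}$ is already attained by the network that averages a nonconstant signal over the nodes.

\begin{remark}
The obstacle that led to IGN-small is that the diagonal has mass $1/n$ in $[n]^2$ and mass $0$ in $[0,1]^2$. This rules out exact commutation with sampling. In the proof of Lemma \ref{lem:sample}, it only adds an $O(1/n)$ fraction of terms to a variance.
\end{remark}

\subsection{Convergence under the Frobenius Condition Alone}

Suppose now that only (F) is known, as in the printed statement. Let $\hW^\circ$ be $\hW$ with its diagonal replaced by that of $P$. The next result shows that sensitivity to the diagonal is the only way in which that statement can fail.

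\begin{corollary}\label{cor:iff}
Assume \textup{(F)}. For any IGN, $\RMSE(\hW)\to0$ in probability if and only if $\|\Psi(\hW)-\Psi(\hW^\circ)\|_2\to0$ in probability.
\end{corollary}

\begin{proof}
The matrix $\hW^\circ$ satisfies (F) and (D), so $\RMSE(\hW^\circ)\to0$ in probability by Theorem \ref{thm:main}. By the triangle inequality, $\RMSE(\hW)$ and $\|\Psi(\hW)-\Psi(\hW^\circ)\|_2$ differ by at most $\RMSE(\hW^\circ)$.
\end{proof}

The matrix $\hW^\circ$ is not observable. Under AS1, however, an accurate diagonal can be computed from $\hW$ itself, by a step modeled on neighborhood smoothing \cite{zlz}. First clip the entries of $\hW$ to $[0,1]$, which preserves (F). Fix $h\in(0,1/2]$ and put
\[
\rho(i,j)=\frac1n\sum_k|\hW_{ik}-\hW_{jk}| .
\]
Let $N_i$ consist of the $\lceil h^2n\rceil$ indices $j$ with the smallest $\rho(i,j)$, with ties broken by index. Let $\hW^{h}$ be $\hW$ with its $i$-th diagonal entry replaced by the average of $\hW_{ji}$ over $j\in N_i$.

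\begin{proposition}\label{prop:repair}
Assume AS1 and \textup{(F)}. Let $h=h_n\to0$ slowly enough that $nh^4\to\infty$ and $\|\hW-P\|_2/h^3\to0$ in probability. Then $\hW^h$ satisfies \textup{(F)} and \textup{(D)}. Hence $\RMSE(\hW^h)\to0$ in probability for every IGN.
\end{proposition}

The proof is in Section \ref{pf:repair}. Such a sequence always exists. By (F) there are numbers $\delta_n\to0$ with $\Pr(\|\hW-P\|_2>\delta_n)\to0$, and we may take $h=\max(\delta_n^{1/4},n^{-1/8})$. Under AS1 the estimator of \cite{zlz}, which the thesis uses, has $\|\hW-P\|_2=O((\log n/n)^{1/4})$ with probability tending to $1$. For it, $h=n^{-1/16}$ works.

\section{Related Work}

\textbf{Limits of IGNs.} The continuous IGN, the partition-norm, the stability theorem and the separation of estimation error from sampling error are due to Cai and Wang \cite{caiwang,thesis}. The basis is that of Maron et al.\ \cite{maron}; a description by pooling and broadcasting appears in \cite{albooyeh}. The closest later work is by Herbst and Jegelka \cite{hj}. They define equivariant layers over general measure spaces, and write an integral formula like \eqref{eq:T} for the operators that involve no diagonals. Their networks form a subclass of IGN-small. Levin et al.\ \cite{lmdv} design a variant of IGN that is compatible with duplicating nodes, and Levin and Chandrasekaran \cite{lc} derive rates for any-dimensional models from random sampling. Keriven and Viegas \cite{kv} record the RMSE result as known only for a restricted class of IGNs, and extract the rate $n^{-1/4}$ from the graphon-space result of \cite{caiwang}. We know of no earlier proof of RMSE convergence for the full basis.

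\textbf{Concentration layer by layer.} The form of our induction is borrowed from the analysis of spectral and message passing networks \cite{kbv,maskey,cordonnier}: concentration is applied only to the deterministic features of the limit network, and errors are propagated by a Lipschitz bound. A related induction over averaging operators is used in \cite{adamday}. The count in Lemma \ref{lem:sample} is the classical variance argument for U- and V-statistics \cite{hoeffding}. Our contribution is to see that, once \eqref{eq:T} and the partition-norm are read probabilistically, these standard tools handle all orders and all diagonals at once.

\section{Concluding Remarks}

A discrete IGN is the continuous IGN with Lebesgue measure replaced by the empirical measure of the latent points, and its convergence is a law of large numbers. Neither IGN-small nor smoothness of the graphon is needed for this. What is needed is an estimate of the edge probabilities that is accurate on the diagonal as well as off it. We have not tried to optimize the rate at which the diagonal is recovered in Proposition \ref{prop:repair}.

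\section{Missing Proofs}

\subsection{Proof of Theorem \ref{thm:stable}}\label{pf:stable}

Fix $b\in\N^m$, and let $c$ be a tuple of $r$ distinct labels that do not occur in $b$. Then $V_c$ has law $\mu^r$ and is independent of $V_b$, so \eqref{eq:T} says that
\[
T_\gamma F(V_b)=\chi_\beta(V_b)\ \E\big[F(V_{(b,c)_a})\,\big|\,V_b\big].
\]
By Jensen's inequality,
\[
\E|T_\gamma F(V_b)|^2\le\E|F(V_{(b,c)_a})|^2\le\pn F^2 .
\]
Taking the maximum over $b$ proves the first claim. The bound for $L_t$ follows from the triangle inequality, as the biases cancel. A $1$-Lipschitz activation does not increase the distance between two tensors at any point, so composing the layers gives the bound for $\Phi$. \qed

\subsection{Proofs of Lemma \ref{lem:sample} and Theorem \ref{thm:main}}\label{pf:main}

We work on the almost sure event that $U_1,\dots,U_n$ are distinct. On it, $\chi_\beta(U_i)=\chi_\beta(i)$ for all $i\in[n]^m$; that is, $S\chi_\beta=\chi_\beta$.

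\begin{proof}[Proof of Lemma \ref{lem:sample}]
Fix $i\in[n]^m$. Applying \eqref{eq:T} on $[n]$ and on $[0,1]$ gives
\[
(T_\gamma SF-ST_\gamma F)(i)=\frac{\chi_\beta(i)}{n^r}\sum_{j\in[n]^r}D_j,
\qquad
D_j=F\big((U_i,U_j)_a\big)-\int_{[0,1]^r}F\big((U_i,z)_a\big)\,dz .
\]
Call a pair $(j,j')$ \emph{good} if the entries of $j$ are distinct and occur in neither $i$ nor $j'$. For a good pair, $U_j$ is uniform on $[0,1]^r$ and independent of $(U_i,U_{j'})$. Integrating over $U_j$ first gives $\E\langle D_j,D_{j'}\rangle=0$.

For a pair to be good, each of the $r$ entries of $j$ must differ from fewer than $m+2r$ other entries, and each such coincidence occurs for a fraction $1/n$ of all pairs. So the fraction of pairs that are not good is at most $r(m+2r)/n$. Since $|D_j|\le2\|F\|_\infty$, expanding the square yields
\[
\E\big|(T_\gamma SF-ST_\gamma F)(i)\big|^2\le\frac{4r(m+2r)}{n}\|F\|_\infty^2\qquad\text{for every }i\in[n]^m.
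\]
The squared partition-norm is the maximum, and so at most the sum, of $\bell(m)$ averages of squared entries. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:stable}, the estimation error in \eqref{eq:split} is at most $K\pn{\hW-P}$. To bound $R_n$, run the two networks side by side:
\[
F_t=\sigma_t(L_tF_{t-1}),\qquad G_t=\sigma_t(L_tG_{t-1}),\qquad G_0=SF_0 .
\]
Each $F_t$ is deterministic. It is also bounded, because $\|F_t\|_\infty\le K_t\|F_{t-1}\|_\infty+\sum_\beta|B_\beta|$.

Put $e_t=\pn{G_t-SF_t}$, so that $e_0=0$ and $e_\tau=R_n$. The activation $\sigma_t$ commutes with $S$ and is $1$-Lipschitz. Hence, by Theorem \ref{thm:stable},
\[
e_t\le\pn{L_tG_{t-1}-SL_tF_{t-1}}\le K_t\,e_{t-1}+\pn{L_tSF_{t-1}-SL_tF_{t-1}} .
\]
In the last term the biases cancel, since $S\chi_\beta=\chi_\beta$. What remains is the norm of
\[
\sum_\gamma C_\gamma\,(T_\gamma SF_{t-1}-ST_\gamma F_{t-1}),
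\]
whose expectation is $O(n^{-1/2})$ by Lemma \ref{lem:sample} and Cauchy--Schwarz. Thus $\E e_t\le K_t\,\E e_{t-1}+O(n^{-1/2})$, and induction on $t$ gives $\E R_n\le C/\sqrt n$. All constants depend only on the architecture, $A_2$ and $\|F_0\|_\infty\le1+\|X\|_\infty$.

Finally, $R_n\to0$ in probability by Markov's inequality. By \eqref{eq:matrix}, conditions (F) and (D) say that $\pn{\hW-P}\to0$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:EW}}\label{pf:EW}

An i.i.d.\ uniform sequence is almost surely dense in $[0,1]$. So for either choice of points (almost surely, in the random case), $\pi_n(u)\to u$ for all $u\in(0,1)$. By continuity, $[W_n,\Diag X_n]\to[W,\Diag X]$ at every point of $(0,1)^2$, including the diagonal. Bounded convergence on the square and on its diagonal gives convergence in the partition-norm. Now apply Theorem \ref{thm:stable}. \qed

\subsection{Proof of Proposition \ref{prop:repair}}\label{pf:repair}

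Put $\epsilon=\|\hW-P\|_2$ and $\eta_i=\frac1n\sum_k|\hW_{ik}-P_{ik}|$. The average of all the $\eta_j$ is at most $\epsilon$. Therefore their average over any set of at least $h^2n$ indices is at most $\epsilon/h^2$.

Let $M_i(s)=\{k:|U_k-U_i|\le2s\}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that the empirical distribution function deviates from the true one by more than $t$ with probability at most $2e^{-2nt^2}$. Take $t=h^2/2$. With probability tending to $1$, every interval of length $\lambda$ in $[0,1]$ then contains at least $(\lambda-h^2)n$ sample points. On this event $|M_i(s)|\ge sn$ for all $i$ and for $s\in\{h,h^2\}$.

For $k\in M_i(h)$, AS1 gives $|P_{ji}-P_{ii}|\le4A_1h+|P_{jk}-P_{ik}|$. Averaging over these $k$,
\begin{equation}\label{eq:r1}
|P_{ji}-P_{ii}|\le4A_1h+\frac1{hn}\sum_{k=1}^n|P_{jk}-P_{ik}|\le4A_1h+\frac{\rho(i,j)+\eta_i+\eta_j}{h}.
\end{equation}
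For $j\in M_i(h^2)$, AS1 gives $\rho(i,j)\le2A_1h^2+\eta_i+\eta_j$. The set $N_i$ collects the smallest values of $\rho(i,\cdot)$ and is no larger than $M_i(h^2)$. So the average of $\rho(i,\cdot)$ over $N_i$ is at most its average over $M_i(h^2)$, which gives
\begin{equation}\label{eq:r2}
\frac1{|N_i|}\sum_{j\in N_i}\rho(i,j)\le2A_1h^2+\eta_i+\frac{\epsilon}{h^2}.
\end{equation}
Average \eqref{eq:r1} over $j\in N_i$ and insert \eqref{eq:r2}:
\[
|\hW^h_{ii}-P_{ii}|\le\frac1{h^2n}\sum_{j=1}^n|\hW_{ji}-P_{ji}|+6A_1h+\frac{2\eta_i}{h}+\frac{2\epsilon}{h^3}.
\]
The average of the right side over $i$ is at most $6A_1h+5\epsilon/h^3$, which tends to $0$ in probability. Since $|\hW^h_{ii}-P_{ii}|\le1$, this proves (D). Also $\|\hW^h-P\|_2^2\le\epsilon^2+1/n$, which proves (F). Theorem \ref{thm:main} gives the last claim. \qed

\begin{thebibliography}{99}

\bibitem{adamday}
S.~Adam-Day, M.~Benedikt, \.I.~\.I.~Ceylan, and B.~Finkelshtein.
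Almost surely asymptotically constant graph neural networks.
arXiv:2403.03880, 2024.

\bibitem{albooyeh}
M.~Albooyeh, D.~Bertolini, and S.~Ravanbakhsh.
Incidence networks for geometric deep learning.
arXiv:1905.11460, 2019.

\bibitem{thesis}
C.~Cai.
\emph{Local-to-global Perspectives on Graph Neural Networks}.
PhD thesis, University of California San Diego, 2023. arXiv:2306.06547.

\bibitem{caiwang}
C.~Cai and Y.~Wang.
Convergence of invariant graph networks.
In \emph{ICML}, PMLR 162:2457--2484, 2022.

\bibitem{cordonnier}
M.~Cordonnier, N.~Keriven, N.~Tremblay, and S.~Vaiter.
Convergence of message passing graph neural networks with generic aggregation on large random graphs.
arXiv:2304.11140, 2023.

\bibitem{hj}
D.~Herbst and S.~Jegelka.
Higher-order graphon neural networks: approximation and cut distance.
In \emph{ICLR}, 2025. arXiv:2503.14338.

\bibitem{hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
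\emph{Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem{kbv}
N.~Keriven, A.~Bietti, and S.~Vaiter.
Convergence and stability of graph convolutional networks on large random graphs.
In \emph{NeurIPS}, 2020.

\bibitem{kv}
N.~Keriven and Y.~Viegas.
A theory of inductive node-level generalization from a single large graph.
arXiv:2611.30937, 2026.

\bibitem{lc}
E.~Levin and V.~Chandrasekaran.
Any-dimensional learning by sampling.
arXiv:2607.07680, 2026.

\bibitem{lmdv}
E.~Levin, Y.~Ma, M.~D\'iaz, and S.~Villar.
On transferring transferability: towards a theory for size generalization.
arXiv:2505.23599, 2025.

\bibitem{maron}
H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman.
Invariant and equivariant graph networks.
In \emph{ICLR}, 2019.

\bibitem{maskey}
S.~Maskey, R.~Levie, Y.~Lee, and G.~Kutyniok.
Generalization analysis of message passing neural networks on large random graphs.
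arXiv:2202.00645, 2022.

\bibitem{massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{ruiz}
L.~Ruiz, L.~Chamon, and A.~Ribeiro.
Graphon neural networks and the transferability of graph neural networks.
In \emph{NeurIPS}, 2020.

\bibitem{zlz}
Y.~Zhang, E.~Levina, and J.~Zhu.
Estimating network edge probabilities by neighborhood smoothing.
arXiv:1509.08588, 2015.

\end{thebibliography}

\end{document}
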